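# Quantifying Heterogeneity Amplification in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Asynchronous Federated Learning (AFL), gradients arrive late and come from clients with different data. Chang et al. (2025) call the interaction of these effects **heterogeneity amplification**, attribute it to imbalanced participation, and propose the method ACE to remove it. We show that under exponential delays, the delay law of their experiments, no algorithm removes it, even when all clients are equally fast. With $n$ clients, mean delay $\tau\le n$, noise $\sigma$ and heterogeneity $\zeta$, the minimax cost of finding an $\epsilon$-stationary point is, up to universal constants,

$$\frac{L\Delta}{\epsilon^2}\Big[S^2+\min\{Z,\sqrt n\}+S\sqrt\tau+\min\{Z\sqrt\tau,\ \tau^{2/3}S^{1/3}\}\Big],\qquad S=1+\frac\sigma\epsilon,\quad Z=\frac\zeta\epsilon .$$

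The last term is the amplification. In ACE's protocol with exact gradients, one descent step costs $n^{2/3}$ uploads. Removing either the delay or the heterogeneity lowers this to $n^{1/2}$. The order-$n$ cost in the guarantees for all-client aggregation can therefore be improved by a factor $n^{1/3}$, and no further. The lower bound covers all randomized algorithms and all non-preemptive schedulers.

## 1 Introduction

In Federated Learning (FL), a server trains a model from gradients that clients compute on their own data. Two difficulties are **client heterogeneity**, since local objectives differ, and **stragglers**, since replies can be slow. **Asynchronous FL** avoids waiting for stragglers, at the price of **staleness**: the model moves while a gradient is being computed.

Chang et al. (2025) observe that guarantees for several AFL methods contain the product $\tau\zeta^2$ of delay and heterogeneity. They trace this **heterogeneity amplification** to updates formed from a subset of clients. Their method ACE averages the latest cached gradients of all clients, and its guarantee contains no $\zeta$. They also argue that ACE needs far fewer uploads than buffered methods. This leaves two questions.

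- **Is amplification intrinsic?** A term in an upper bound may belong to the algorithm or to the problem.
- **How many uploads can be saved?** ACE's analysis needs a step size below $1/(2L\tau_{\max})$, with $\tau_{\max}\ge n$. Even without noise, it charges order $n$ uploads for the progress of one gradient descent step.

We answer both for exponential delays.

- **Lower Bound (Section 4, Appendix B).** Every algorithm pays for the product $\tau\zeta^2$, up to an explicit saturation level. This holds with equally fast clients, unlimited server memory, and full control over which idle client works next.
- **Matching Algorithm (Section 3, Appendix A).** **RACE** (Repeated-Arrival Client Estimation) cancels heterogeneity using clients that finish two consecutive jobs early. It matches the lower bound with no logarithmic loss.

Overall, amplification is intrinsic, but it saturates well below the cost in ACE's guarantee. This is why that guarantee can be free of $\zeta$.

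## 2 Related Work

**Asynchronous FL and its Limits.** For fixed computation times, Tyurin and Richtárik (2023) determine optimal time complexities for identical and heterogeneous data. Maranjyan and Richtárik (2025) attain the heterogeneous one asynchronously, up to the choice of smoothness constant. Tyurin (2026) shows that similarity assumptions do not close the gap between the two in the convex case. That gap comes from unequal client speeds and disappears when speeds agree. Ours comes from the randomness of each job.

Without delays, the costs of smoothness and noise are due to Carmon et al. (2020) and Arjevani et al. (2023). For individually smooth finite sums, Peng et al. (2026) prove that the factor $\sqrt n$ of SPIDER (Fang et al., 2018) is necessary.

**Mitigation Strategies.** First, stale gradients can be down-weighted or discarded (Koloskova et al., 2022; Mishchenko et al., 2022). For identical data, Attia et al. (2024) obtain a delay term $\tau_q/(qT)$, where $\tau_q$ is any $q$-quantile of the delays. Exponential delays have $\tau_q\ge q\tau$, so this is still linear in $\tau$. Our simplest estimator is their fresh-gradient mini-batch, which also appears in Rennala SGD (Tyurin and Richtárik, 2023).

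Second, the server can cache one gradient per client, as in ACE and the earlier DuDe-ASGD (Wang et al., 2024). These guarantees allow arbitrary heterogeneity and are at least linear in $\tau_{\max}$.

Third, slow jobs can be aborted and restarted (Maranjyan et al., 2024). ACE's protocol does not do this, and our model excludes it.

**Techniques.** RACE uses the anchors of SVRG (Johnson and Zhang, 2013), the nested reference points of Zhou et al. (2018), and SPIDER's normalized steps. The lower bound uses the chains and soft projection of Carmon et al., a clock coordinate as in local-search lower bounds (Zhang, 2006), and Gaussian conditioning (Bolthausen, 2014). Hiding a direction under dense client-specific vectors is the idea of Peng et al., and our Type II instance adapts it. The new ingredient is the Type I instance. Its masks change on many scales and cannot be read in advance, so cancelling one requires two consecutive early returns.

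## 3 Preliminaries and Analytical Framework

### 3.1 Problem Setting and Notations

The objective is $F=\frac1n\sum_{i=1}^nF_i$ on $\mathbb R^d$, and the initial model is $w^0$. Fix $1\le\tau\le n$.

At any time, the server may hand any point $w$ to any idle client $i$. This starts a **job**, which lasts an independent exponential time with mean $\tau$ and cannot be interrupted. The job returns one stochastic gradient $\nabla f_i(w;\xi)$ computed from a fresh sample. The server may randomize, knows all parameters, and eventually outputs a point $\hat w$. Its cost is

$$\text{elapsed time}\ +\ \text{number of jobs started}.$$

If $\tau$ jobs are kept running, uploads arrive at unit rate. A gradient is then about $\tau$ server iterations old, and $T$ iterations have expected cost $2T+O(\tau)$. **ACE's protocol is the case $\tau=n$**, with all clients computing continuously. The case $\tau=1$ is the usual sequential oracle model, up to a factor of two.

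Let $T^*(\epsilon)$ be the infimum of all $T$ such that some algorithm has expected cost at most $T$ and $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ on every instance, in every dimension. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants.

### 3.2 Assumptions

**Assumption 1 (Bounded Gap).** $F(w^0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3 (Sampling Noise).** $\mathbb E\nabla f_i(w;\xi)=\nabla F_i(w)$ and $\mathbb E\|\nabla f_i(w;\xi)-\nabla F_i(w)\|^2\le\sigma^2$.

**Assumption 4 (Data Heterogeneity).** $\|\nabla F_i(w)-\nabla F(w)\|\le\zeta$ for all $i$ and $w$. The value $\zeta=\infty$ is allowed.

Throughout, $S=1+\sigma/\epsilon$ and $Z=\zeta/\epsilon$.

### 3.3 Theoretical Motivation: Counting Early Returns

The following count is heuristic. The appendices make it rigorous.

An algorithm takes about $L\Delta/\epsilon^2$ steps of length $\epsilon/L$, each needing a gradient estimate with error $O(\epsilon)$. Suppose a step has budget $h\ll\tau$. It starts $h$ jobs, each of which returns within the step with probability about $h/\tau$. Plain averaging needs $S^2+Z^2$ such returns, which gives $h\approx(S+Z)\sqrt\tau$.

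To avoid paying for $Z$, the server can subtract an earlier gradient of the *same client*. One from the last $S$ steps is as accurate as the noise permits. This requires the client's previous job to have finished within time $Sh$, which has probability about $Sh/\tau$. A step thus yields $Sh^3/\tau^2$ usable pairs and needs $S^2$ of them, which gives $h\approx\tau^{2/3}S^{1/3}$.

### 3.4 RACE Algorithm: Main Form and Variants

Let $m=\lceil S\rceil$ and $R=2\lceil L\Delta/\epsilon^2\rceil$. Let $P$ be the largest number of the form $m2^J$ not exceeding $\min\{Z,\sqrt n\}$.

**Algorithm 1 (RACE).** For $r=0,\dots,R-1$:

1. If $P$ divides $r$, compute a new estimate $G^r$ of $\nabla F(w^r)$.
2. Otherwise, if $m$ divides $r$, let $g$ be the largest of $m,2m,\dots,P/2$ dividing $r$. Obtain $G^r$ by adding to $G^{r-g}$ an estimate of $\nabla F(w^r)-\nabla F(w^{r-g})$, formed from clients that return both gradients early.
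3. Otherwise, let $r_0$ be the last multiple of $m$. Obtain $G^r$ by adding to $G^{r_0}$ an estimate of $\nabla F(w^r)-\nabla F(w^{r_0})$. Gradients at $w^{r_0}$ are requested once for the whole block of $m$ steps.
4. Set $w^{r+1}=w^r-\frac\epsilon L\,G^r/\|G^r\|$, with no move if $G^r=0$.

Output a uniformly random iterate among the $R/2$ with the smallest $\|G^r\|$.

Two simpler variants cover the remaining regimes. Under low heterogeneity, step 1 is used every time. Under very high noise, $G^r$ is ACE's cache average with mini-batches. Appendix A specifies all estimators.

## 4 Theoretical Comparison of AFL Algorithms

The optimal cost of one descent step is

$$K=\underbrace{S^2}_{\text{A: noise}}+\underbrace{\min\{Z,\sqrt n\}}_{\text{B: heterogeneity}}+\underbrace{S\sqrt\tau}_{\text{C: delay}}+\underbrace{\min\{Z\sqrt\tau,\ \tau^{2/3}S^{1/3}\}}_{\text{D: amplification}}. \tag{1}$$

**Terms A and B** are the familiar sequential costs. **Term C** is the cost of delay for identical data. It is sublinear in $\tau$ because some jobs finish early. **Term D** exceeds the others by more than a constant factor only when both delay and heterogeneity are present.

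**Comparative Insights.** The table gives the cost per step with exact gradients.

| Setting | Identical data | Arbitrary data |
|---|---|---|
| Sequential, minimax (known) | $1$ | $n^{1/2}$ |
| ACE's protocol, guarantees in Section 2 | $n$ | $\tau_{\max}\ge n$ |
| ACE's protocol, minimax (Theorem 1) | $n^{1/2}$ | $n^{2/3}$ |

With noise, the comparison needs a correction. Theorem 1 of Chang et al. states a leading term $(\Delta+L\sigma^2)/\sqrt{nT}$ after $T$ uploads. For large $n$ this contradicts the $\sqrt{L\Delta\sigma^2/T}$ lower bound of Arjevani et al. Its proof treats the noise in successive updates as uncorrelated, but a cached gradient carries the same noise until it is replaced. Wang et al. account for this reuse and obtain $\sqrt{L\Delta\sigma^2\tau_{\max}/(nT)}$.

**Minimax complexity.**

**Theorem 1.** *There is a universal $c>0$ such that, under Assumptions 1–4, for all $1\le\tau\le n$, $\sigma\ge0$, $\zeta\in[0,\infty]$ and $0<\epsilon^2\le cL\Delta/\sqrt n$,*

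$$T^*(\epsilon)\asymp\frac{L\Delta}{\epsilon^2}\,K .$$

*RACE attains this cost. For $\tau=n$ it does so with all clients computing continuously.*

The upper bound is proved in Appendix A and the lower bound in Appendix B. Substituting into (1) gives two consequences.

**Corollary 2 (The product $\tau\zeta^2$ is unavoidable).** *If in addition $S\le Z\le\tau^{1/6}S^{1/3}$, then $T^*(\epsilon)\asymp L\Delta\sqrt{\tau\zeta^2}/\epsilon^3$.*

**Corollary 3 (ACE's setting).** *For $\tau=n$ and $\zeta=\infty$,*

$$T^*(\epsilon)\asymp L\Delta\left(\frac{n^{2/3}}{\epsilon^2}+\frac{n^{2/3}\sigma^{1/3}}{\epsilon^{7/3}}+\frac{n^{1/2}\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^4}\right).$$

## 5 Conclusion

Under exponential delays, heterogeneity amplification survives equal client speeds and every choice of aggregation rule. Its size is Term D of (1), and RACE attains it. The result is a high-dimensional worst-case statement with known parameters. For $\tau<n$, our cost limits average rather than peak concurrency. Other delay laws, interruptible jobs, and jobs that evaluate several points are not covered.

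---

## Appendix A: Convergence of RACE

Auxiliary notation is local to each appendix. Rescale so that $L=\epsilon=1$. Then $\sigma\le m$, $\zeta=Z$ and $R\ge\sqrt n$. It suffices to obtain $\mathbb E\|\nabla F(\hat w)\|^2\lesssim1$ at expected cost $O(RK)$, because dividing $\epsilon$ by a constant changes $RK$ by a constant factor.

### A.1 Useful Lemmas

**Lemma 1 (MSE controls convergence).** *Let $e^r=G^r-\nabla F(w^r)$. If $\mathbb E\|e^r\|^2\le E$ for all $r$, then $\mathbb E\|\nabla F(\hat w)\|^2\le16+20E$.*

*Proof.* Smoothness gives $F(w^{r+1})\le F(w^r)-\|G^r\|+\|e^r\|+\frac12$. Summing gives $\frac1R\sum\|G^r\|\le1+\frac1R\sum\|e^r\|$. Each eligible output has $\|G^r\|$ at most twice this average, and is chosen with probability $2/R$. Hence $\mathbb E\|\nabla F(\hat w)\|^2\le8(2+2E)+4E$. ∎

**Clocks and windows.** Give each client an independent Poisson clock of rate $1/\tau$. RACE starts jobs only at rings, and a job ends at the next ring. This is implementable: after a ring at which no job starts, the server draws the time to the next ring itself. When $\tau=n$ it can start a dummy job instead, which at most doubles the expected cost and adds $n$. Data samples are independent of all clocks and coins.

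Given a budget $h$, draw a *cohort* containing each client independently with probability $\min\{1,\max(h,\tau)/n\}$. Use consecutive *windows* of length $\min(h,\tau)$. To *send $w$* in a window means to hand $w$ to each cohort member at its first ring there. A window has expected cost at most $2h$.

A clock rings in a window with probability $q(h)=1-e^{-\min(h/\tau,1)}\ge\frac12\min(h/\tau,1)$. Let $p_\nu(h)$ be the probability that a client is in the cohort and rings in each of $\nu$ windows. These events are independent across clients and independent of the past. For $\nu\le3$,

$$np_\nu(h)=\min\{n,\max(h,\tau)\}\,q(h)^\nu,\qquad \frac1{np_\nu(h)}\lesssim\frac1n+\frac1h+\frac{\tau^{\nu-1}}{h^\nu}. \tag{a.1}$$

**Lemma 2 (Basic estimators).** *Conditionally on the past, the following are available.*

1. *$\mathrm{Pass}(w)$ estimates $\nabla F(w)$ with MSE at most $\sigma^2/n$, at expected cost $O(n+\tau\log 2n)$.*
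2. *If $V=\max(m,Z)\le\sqrt n$, then $\mathrm{Fresh}(w)$ estimates $\nabla F(w)$ with MSE $O(1)$, at expected cost $O(V^2+V\sqrt\tau)$.*
3. *$\mathrm{Diff}(w',w,h)$ is unbiased for $\nabla F(w)-\nabla F(w')$ and has expected cost $O(h)$. Its variance is $\lesssim(\|w-w'\|^2+\sigma^2)(1/n+1/h+\tau^2/h^3)$.*

*Proof.* (1) Hand $w$ to each client at its next ring, wait for all replies, and average. The expected time is at most $2\tau(1+\ln n)$.

(2) Take $h=V^2+V\sqrt\tau$, so that $np_2\gtrsim V^2\ge1$. Send $w$ in one window and wait through a second. Let $\mathcal B$ be the cohort members that ring in both. Repeat until $\mathcal B$ is nonempty, which takes $O(1)$ attempts on average, and average the replies from $\mathcal B$. Given its size, $\mathcal B$ is a uniform subset. The MSE is therefore at most

$$(\sigma^2+Z^2)\,\mathbb E\big[|\mathcal B|^{-1}\,\big|\,\mathcal B\ne\emptyset\big]\le\frac{2(\sigma^2+Z^2)}{np_2(1-e^{-np_2})}\lesssim1 .$$

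(3) Send $w'$ in one window, send $w$ in a second, and wait through a third. Sum the gradient differences of the cohort members that ring in all three, and divide by $np_3$. The result is unbiased, with variance at most $(\|w-w'\|^2+2\sigma^2)/(np_3)$. Apply (a.1). ∎

**Lemma 3 (Shared anchor).** *Let $m^2\le n$ and $h_0=m^2+m\sqrt\tau+\tau^{2/3}m^{1/3}$. The differences $\nabla F(w^{r_0+t})-\nabla F(w^{r_0})$, $1\le t<m$, can be estimated successively with MSE $O(1)$ each, at total expected cost $O(mh_0)$.*

*Proof.* **Anchor.** If $m^3\le n$, send $w^{r_0}$ in one window with budget $mh_0$. Let $\alpha_i$ indicate that client $i$ received it, and put $a=p_1(mh_0)$.

If $m^3>n$, run $\mathrm{Pass}(w^{r_0})$ and put $\alpha_i=a=1$. This also costs $O(mh_0)$, since $n<m^3$ and $\tau\log2n\lesssim\sqrt\tau\,n^{2/3}\le m^2\sqrt\tau$. In both cases $na\gtrsim\min(mh_0,n)$.

**Step $t$.** Use two windows of length $\min(h_0,\tau)$. Select each client independently with probability $\pi=\min\{1,\max(h_0,\tau)/(na)\}$. In the first window, send $w^{r_0+t}$ to the selected clients with $\alpha_i=1$. The expected cost is $O(h_0)$.

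Let $\beta_{it}$ indicate that $i$ is selected and rings in both windows, and let $b=\pi q(h_0)^2$ be its mean. If $\alpha_i\beta_{it}=1$, the server has client $i$'s gradients at both points. Moreover $nab\gtrsim m^2$:

- If $h_0\le\tau$, then $nab\gtrsim\min(mh_0,\tau)h_0^2/\tau^2\ge m^2$.
- If $h_0>\tau$, then $nab\gtrsim\min(n,h_0)\ge m^2$.

**Thinning.** Reusing the anchor set could correlate the sample with the iterates. To prevent this, we construct variables $X_{it}\le\alpha_i\beta_{it}$ that are i.i.d. Bernoulli$(p)$ with $np\gtrsim m^2$. If $m^3>n$, take $X_{it}=\beta_{it}$ and $p=b$.

Otherwise take $p=\frac a2\min(b,1/m)$. This is large enough because $na/m\gtrsim\min(h_0,n/m)\ge m^2$. Define inductively

$$a_t=\Pr(\alpha_i=1\mid X_{i1}=\dots=X_{i,t-1}=0)\ \ge\ a-(t-1)p\ \ge\ a/2 .$$

When $\alpha_i\beta_{it}=1$, set $X_{it}=1$ with probability $p/b$ if some earlier $X_{it'}$ equals one, and with probability $p/(a_tb)$ otherwise. Both probabilities are at most one. In either case $X_{it}=1$ with conditional probability $p$ given the earlier $X_{it'}$. Different clients are independent, so the $X_{it}$ are i.i.d.

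**Estimate.** Sum the gradient differences of the clients with $X_{it}=1$, and divide by $np$. The point $w^{r_0+t}$ depends only on the history before the anchor, the earlier $X_{it'}$, and data samples. It is thus independent of $(X_{it})_i$. It lies within distance $m$ of $w^{r_0}$, so the sampling error has second moment at most $m^2/(np)$. The noise at each of the two points has second moment at most $\sigma^2/(np)$. All three quantities are $O(1)$. ∎

### A.2 Proof of the Upper Bound

By Lemma 1, it suffices to obtain MSE $O(1)$ at average cost $O(K)$ per step.

**High noise: $m^2>n$.** Let $k=\lceil m^2/n\rceil$. Cache an average of $k$ gradients for each client, and let $G^r$ be the mean of the cache. Filling it with $k$ passes costs $O(m^2\log2n)=O(Rm^2)$.

In step $r$, hand out $w^r$ at every ring for time $2(k+1)\tau$, at expected cost $O(m^2)$. Refresh the entry of each client that rings at least $k+1$ times. By Markov's inequality, each client does so with probability at least $1/2$, independently across steps.

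The age of an entry, measured in steps, therefore has second moment $O(1)$. By smoothness, so does the staleness error. Given the clocks, the cached noises are martingale differences, so their mean has second moment at most $\sigma^2/(nk)\le1$.

**Low heterogeneity: $m^2\le n$ and $Z\le\max(m,\tau^{1/6}m^{1/3})$.** Either $Z\le m$, or $m<Z\le\tau^{1/4}$. In both cases $V\le\sqrt n$ and $V^2+V\sqrt\tau\lesssim K$. Use $\mathrm{Fresh}$ at every step.

**Remaining case.** Here $m\le P\asymp\min(Z,\sqrt n)$ and $K\asymp h_0+P$. Run Algorithm 1.

In step 1, use $\mathrm{Fresh}$ if $Z\le\sqrt n$ and $\mathrm{Pass}$ otherwise. The MSE is $O(1)$. Since $R\ge P$, the average cost per step is $O(Z+\sqrt\tau)$ or $O(\sqrt n+\tau\log(2n)/\sqrt n)$, respectively. Both are $O(P+\tau^{2/3})$.

In step 2, use $\mathrm{Diff}(w^{r-g},w^r,h_g)$ with $h_g=\tau^{2/3}g^{3/4}+g^{3/2}P^{1/2}$. The average cost per step is $O(\sum_gh_g/g)=O(\tau^{2/3}+P)$.

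Unrolling the recursion writes $G^r$ as one estimate from step 1 plus at most one difference of each size $g$. The errors of these differences are martingale differences. Since $\sigma\le g$, Lemma 2 gives

$$\mathbb E\|e^r\|^2\lesssim1+\sum_{g\in\{m,2m,\dots,P/2\}}\left(\frac{g^2}n+\sqrt{\frac gP}+g^{-1/4}\right)\lesssim1 .$$

In step 3, use Lemma 3. The MSE remains $O(1)$, and the cost per step increases by $O(h_0)$. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Useful Lemmas

For $z\in\mathbb R^D$, put $\kappa(z)=(1+\|z\|^2)^{-1/2}$ and $\rho(z)=\kappa(z)z$. Then $\|\rho\|<1$, the Jacobian of $\rho$ is $J=\kappa(I-\rho\rho^\top)$, and the first two derivatives of $\rho$ are bounded independently of $D$.

**Lemma 4 (A pushed block is not stationary).** *For each $C\ge1$ there is $\delta\in(0,1]$, independent of $D$, with the following property. If $0.9\le\|v\|\le2$, $1\le f\le C$ and $\langle v,\rho(z)\rangle\le3/4$, then $\|z/50-fJ(z)v\|\ge\delta$.*

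*Proof.* All vectors lie in the plane spanned by $v$ and $z$, and the norm tends to infinity with $\|z\|$. By compactness it suffices to exclude a zero. At a zero, $z=tv/\|v\|$ with $t(1+t^2)^{3/2}=50f\|v\|\ge45$. Thus $t>2$ and $\langle v,\rho(z)\rangle>1.8/\sqrt5>3/4$. ∎

**Lemma 5 (Adaptive Gaussian measurements).** *Let $M\in\mathbb R^{D\times n_c}$ have i.i.d. $N(0,1/D)$ entries. A procedure adaptively makes at most $n_l$ left measurements $M^\top p$ with $\|p\|\le1$, and finitely many right measurements $Mc$. Let $\Pi$ project onto the span of the vectors $c$ used so far. With probability at least $1-64n_ln_c/D$, every left measurement satisfies $\|(I-\Pi)M^\top p\|\le1/8$ when it is made.*

*Proof.* Let $Y$ and $\mathcal C$ be the spans of the left and right vectors so far. Given the history, the compression of $M$ to $Y^\perp\times\mathcal C^\perp$ has i.i.d. $N(0,1/D)$ entries in orthonormal bases. This follows by induction, since a new measurement reveals only one row or column of the compression.

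Apply Gram–Schmidt to the left vectors. When a new unit vector $q$ appears, put $\eta_q=(I-\Pi)M^\top q$, using the current $\Pi$. Then $\mathbb E\|\eta_q\|^2\le n_c/D$. Since $\mathcal C$ only grows,

$$(I-\Pi)M^\top p=(I-\Pi)\sum_q\langle p,q\rangle\eta_q .$$

The squared norm is at most $\sum_q\|\eta_q\|^2$. Apply Markov's inequality to this sum. ∎

### B.2 The Hard Instance

The server must learn $N$ hidden keys in order. A scalar clock $s$ selects the current key, a shared register $y$ tests it, and a ledger records progress. Each client masks the gradient in $y$. Further blocks act as gates, which keep masks invisible until shortly before they are needed.

**Parameters.** Fix integers $N\ge1$ and $\Lambda\ge0$, and a noise level $\tilde\sigma\ge0$. Put

$$m=\max(1,\lfloor\tilde\sigma\rfloor),\qquad A_\ell=3^\ell m,\quad B_\ell=4^\ell m,\quad r_\ell=5^\ell m,\qquad j_\ell(k)=\lfloor(k-1)/r_\ell\rfloor .$$

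**Variables.** A point consists of $s\in\mathbb R$ and blocks $y,z_k,z_{\ell j}\in\mathbb R^D$, for $k\in[N]$, $\ell\in[\Lambda]$ and $1\le j\le j_\ell(N)$. The initial point is zero. Hidden vectors $u_k,v_k,v_{\ell j}$ define the *readings*

$$a_k=\langle u_k,\rho(y)\rangle,\qquad x_k=\langle v_k,\rho(z_k)\rangle,\qquad b_{\ell j}=\langle v_{\ell j},\rho(z_{\ell j}/B_\ell)\rangle .$$

Set $x_0=b_{\ell0}=1$ and $x_{N+1}=0$.

**Profiles.** Fix smooth functions with values in $[0,1]$:

- $\Psi$ is nondecreasing, zero on $(-\infty,1/2]$ and one on $[3/4,\infty)$.
- $\chi$ is nondecreasing, zero on $(-\infty,-1/4]$ and one on $[1/4,\infty)$.
- $\beta$ is one on $[-1/4,1/4]$ and zero outside $(-1/2,1/2)$.
- $\phi$ is one on $[0,2]$ and zero outside $(-1,3)$.

**Common objective.** Define

$$\theta_k=\beta(s-k)\Psi(x_{k-1})\prod_{\ell=1}^\Lambda\Psi(b_{\ell,j_\ell(k)}),\qquad \psi_{\ell j}=\frac1{r_\ell}\sum_{k=(j-1)r_\ell+1}^{jr_\ell}\Psi(x_k),$$

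$$\Theta=\int_0^s\Big[2\chi(t-1)-1-2\sum_{k=1}^N\big(\chi(t-k)-\chi(t-k-1)\big)\Psi(x_k)\Big]dt .$$

With $C_1=1+8\|\beta'\|_\infty$, let

$$\begin{aligned}F_0={}&C_1\Theta-\sum_k\theta_k\big[2+a_k+\Psi(a_k)(2+x_k)\big]\\&-\sum_k\big[2(x_k-\tfrac14)_+^2+\Psi(x_{k+1})(2+x_k)\big]-\sum_{\ell}\sum_{j\ge1}B_\ell\psi_{\ell j}(2+b_{\ell j})\\&+\frac1{100}\Big(\|y\|^2+\sum_k\|z_k\|^2+\sum_{\ell,j}\frac{\|z_{\ell j}\|^2}{B_\ell}\Big).\end{aligned}$$

**Masks.** Let $F_i=F_0+H_i$ and $\bar H=\frac1n\sum_iH_i$. Using further hidden vectors $\mu$, we define two types of instance.

*Type I* has amplitude $A=A_\Lambda$ and

$$H_i=\sum_{\ell=1}^\Lambda A_\ell B_\ell\sum_{j=0}^{j_\ell(N)}\phi(s/r_\ell-j)\,\Psi(b_{\ell j})\,\langle\mu_{i\ell j},\rho(y/B_\ell)\rangle .$$

*Type II* has $\Lambda=0$, a free amplitude $A\ge1$, and

$$H_i=-A\sum_k\theta_k\langle\mu_{ik},\rho(y)\rangle .$$

**Oracle.** A job returns $\nabla F_i$ plus $\tilde\sigma\xi$ in the $y$-block, where $\xi\sim N(0,I/D)$.

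Fix a budget $Q$. Stop the algorithm, with output zero, if its cost is about to exceed $Q$. Take all hidden vectors and the $\lfloor Q\rfloor$ noise vectors to be the columns of one matrix $M$ as in Lemma 5. Call the hidden vectors *regular* if their submatrix has all singular values in $[0.9,2]$.

**Lemma 6 (Properties of the instance).** *For regular hidden vectors, the following hold with a universal $\delta\in(0,1]$.*

1. *Each $F_i$ is $O(1)$-smooth in Type I and $O(A)$-smooth in Type II.*
2. *$\|\nabla H_i\|\lesssim A$ and $\|\nabla\bar H\|\lesssim A/\sqrt n$.*
3. *If $\|\nabla\bar H\|\le\delta/2$ everywhere, then $F(0)-\inf F\lesssim N$, and $\|\nabla F\|\ge\delta/2$ wherever $x_N\le3/4$.*

*Proof.* All readings lie in $[-2,2]$.

(1) We bound the Hessian of each part of $F_0$, almost everywhere.

- In $\Theta$, the coefficient of $\Psi(x_k)$ lies in $[-2,0]$, and only $O(1)$ of these coefficients vary near a given $s$. The Hessian is block diagonal apart from $O(1)$ blocks, and all blocks are bounded.
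- At most one $\theta_k$ is nonzero. Its first two derivatives are bounded because $\sum_\ell1/B_\ell\le1$.
- The next sum has a block tridiagonal Hessian with bounded blocks.
- For fixed $\ell$, the terms $B_\ell\psi_{\ell j}(2+b_{\ell j})$ use disjoint variables. Their Hessians are $O(B_\ell/r_\ell+r_\ell^{-1/2}+1/B_\ell)$, which is summable in $\ell$.

The quadratic part is $1/50$-smooth. In a Type I mask, at most four terms per level are active. Level $\ell$ has gradient $O(A_\ell)$ and Hessian $O(A_\ell/B_\ell)$, and the latter is summable. A Type II mask has at most one active term, with gradient and Hessian $O(A)$.

(2) These gradient bounds give $\|\nabla H_i\|\lesssim A$. Passing to $\bar H$ replaces each $\mu$ by an average of $n$ distinct columns, which has norm at most $2/\sqrt n$.

(3) We have $F(0)\le0$ and $F_0\ge\|y\|^2/100-O(N)$, using $\sum_\ell B_\ell/r_\ell\le4$. Since $\bar H=0$ when $y=0$, also $|\bar H|\le\|y\|$. This bounds the gap.

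Regard the non-quadratic part of $F_0$ as a function of $s$ and the readings. Each of its summands is nonincreasing in each reading. Define the *force* on a reading as minus the corresponding partial derivative, divided by $B_\ell$ in the case of $b_{\ell j}$. All forces lie in $[0,C]$ for a universal $C$, and at most one $a_k$ has nonzero force.

Each block of $\nabla F_0$ therefore has the form in Lemma 4, with $f$ equal to the force. Take $\delta$ from that lemma and suppose $\|\nabla F_0\|<\delta$. Then every reading with force at least one exceeds $3/4$.

If $x_k\ge1/2$, its force is at least $4(x_k-1/4)\ge1$. Hence every $\Psi(x_k)$ is zero or one. If $\Psi(x_{k+1})=1$, then $x_k$ has force at least one. So the indices with $\Psi(x_k)=1$ form a prefix.

Suppose the first missing index is $k\le N$. Then $\partial_s\Theta=2\chi(s-k)-1$, and the choice of $C_1$ forces $|s-k|<1/4$. Each gate $b_{\ell,j_\ell(k)}$ with $j_\ell(k)\ge1$ has force at least $\psi_{\ell,j_\ell(k)}=1$, so $\theta_k=1$. Then $a_k$ has force at least one, so $\Psi(a_k)=1$. Then $x_k$ has force at least one, a contradiction.

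Thus $\|\nabla F_0\|\ge\delta$ whenever $x_N\le3/4$. Subtracting $\|\nabla\bar H\|\le\delta/2$ finishes the proof. ∎

### B.3 What the Server Can Learn

**Replies as measurements.** When a point is dispatched or output, make left measurements with $\rho(y)$, all $\rho(z_k)$, and all $\rho(z_{\ell j}/B_\ell)$. These determine the readings, the mask inner products and the $s$-derivative.

By the formula for $J$, each block of the reply is a known multiple of that block of the query, plus $Mc$ for a known *coefficient vector* $c$. Make these right measurements when the job returns. Durations and the algorithm's seed are independent of $M$, so Lemma 5 applies, with $n_l$ and $n_c$ independent of $D$.

Let $\mathcal E$ be the event that the conclusion of Lemma 5 holds and all singular values of $M$ lie in $[0.9,2]$. Since $M^\top M\to I$ in probability, $\Pr(\mathcal E)\ge0.9$ for large $D$.

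**Weights and stages.** Fix $h>0$. In Type I, the *level* of a job is the largest $\ell\in[\Lambda]$ such that the same client's previous job lasted longer than $2r_\ell h$. The level is zero if there is no such $\ell$, and is $\Lambda$ for a client's first job. A job of level $\ell$ has *weight* $A_\ell^{-2}$. In Type II, take $h=\infty$ and give every job weight $A^{-2}$.

Divide the run into stages $1,2,\dots$. The *score* of a stage is the total weight of the jobs both dispatched and returned within it. A stage ends as soon as its score reaches $1/512$ or it has lasted time $h$.

Let $\mathcal K_k$ consist of the columns $u_{k'},v_{k'}$ with $k'\ge k$, and the columns $v_{\ell j}$ with $(j-1)r_\ell+1\ge k$. These sets decrease in $k$. A point is *$k$-locked* if the reading of every column in $\mathcal K_k$ is at most $1/4$.

**Lemma 7 (One key per stage).** *On $\mathcal E$, every point dispatched or output during stage $k\le N$ is $k$-locked.*

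*Proof.* Both $\Psi$ and $\Psi'$ vanish on $(-\infty,1/4]$. Differentiating $F_i$ at a $k$-locked point therefore gives three facts.

- **(i)** No column of $\mathcal K_k$ other than $u_k$ has a nonzero coefficient. The coefficient of $u_k$ is $-\kappa(y)\theta_k$.
- **(ii)** In Type I, $\mu_{i\ell j}$ has coefficient zero if $v_{\ell j}\in\mathcal K_k$. The coefficient of $\mu_{i,\ell,j_\ell(k)}$ is at least $A_\ell\kappa(y)\theta_k$. Indeed, $\kappa(y/B_\ell)\ge\kappa(y)$, $\Psi(b_{\ell,j_\ell(k)})\ge\theta_k$, and the factor $\phi$ equals one whenever $\theta_k\ne0$.
- **(iii)** In Type II, for each $k'\ge k$, the coefficient of $\mu_{ik'}$ is $A$ times that of $u_{k'}$.

We induct over the points in the order they are chosen. Consider a point chosen in stage $k$, when the score is below $1/512$. Write $e_v$ for the coordinate vector of column $v$. On $\mathcal E$, the reading of $v$ satisfies

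$$|\langle e_v,M^\top p\rangle|\le2\|\Pi e_v\|+1/8 .$$

By (i) and induction, $\Pi e_v=0$ for all $v\in\mathcal K_k\setminus\{u_k\}$. It remains to show $\|\Pi e_{u_k}\|\le1/16$.

Let $\mathcal J$ be the set of jobs dispatched and returned so far in stage $k$. By (i), no other returned job involves $u_k$.

*Type II.* By (iii), the vector $e_{u_k}-A^{-1}\sum_ie_{\mu_{ik}}$, summed over clients with a job in $\mathcal J$, is orthogonal to all returned coefficient vectors. Hence $\|\Pi e_{u_k}\|^2\le|\mathcal J|/A^2<1/512$.

*Type I.* For each $\iota\in\mathcal J$, let $c_\iota$ be the coefficient vector of its $y$-block. We choose a *private* column $v(\iota)$, one that occurs in no other returned coefficient vector.

Suppose first that $\iota$ is client $i$'s only job in $\mathcal J$ and has level $\ell\ge1$. Choose $v(\iota)=\mu_{i,\ell,j_\ell(k)}$. By (ii), this column can occur only in jobs of client $i$ dispatched in stages $k'>k-2r_\ell+1$. These stages, up to stage $k$, together last at most $2r_\ell h$. The client's previous job lasted longer, so that job and all earlier ones were dispatched before them. The column is therefore private. By (ii), $|c_\iota(u_k)|\le|c_\iota(v(\iota))|/A_\ell$.

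For every other job, choose its noise column. If a client has $f\ge2$ jobs in $\mathcal J$, at least $f-1$ of them follow a job of duration at most $h$, and so have level zero. Hence at least half of the jobs assigned a noise column have weight $m^{-2}$. If any such job exists, the bound on the score forces $m>1$. Then $\tilde\sigma\ge m$, and $|c_\iota(u_k)|\le|c_\iota(v(\iota))|/m$.

Summing over jobs with $c_\iota(u_k)\ne0$, the vector

$$e_{u_k}-\sum_\iota\frac{c_\iota(u_k)}{c_\iota(v(\iota))}\,e_{v(\iota)}$$

is orthogonal to all returned coefficient vectors. Its squared distance from $e_{u_k}$ is at most twice the score. Thus $\|\Pi e_{u_k}\|^2\le1/256$. ∎

**Lemma 8 (Stages are slow).** *The expected number of completed stages is at most $\gamma Q$. In Type II, $\gamma=512/A^2$. In Type I,*

$$\gamma=\frac1h+512\min\Big(1,\frac h\tau\Big)\Big(\frac1{A_\Lambda^2}+\mathbf 1_{\Lambda\ge1}\frac{23h}{m\tau}\Big).$$

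*Proof.* There are at most $Q$ jobs, which settles Type II. In Type I, at most $Q/h$ stages end by the time limit. The number of other completed stages is at most $512$ times the total weight of jobs lasting at most $h$.

A job's weight is known at dispatch, and its duration is independent of the history at that moment. The expected weight of these short jobs is therefore at most $\min(1,h/\tau)$ times the expected weight of all jobs.

A job of level $\ell<\Lambda$ has a predecessor that lasted at most $2r_{\ell+1}h$. Each job is the predecessor of at most one job. So the expected number of jobs of level $\ell$ is at most $2Qr_{\ell+1}h/\tau$. Finally,

$$\sum_{\ell\ge0}\frac{2r_{\ell+1}h}{A_\ell^2\tau}=\frac{10h}{m\tau}\sum_{\ell\ge0}\Big(\frac59\Big)^\ell\le\frac{23h}{m\tau}.\qquad∎$$

### B.4 Completing the Proof

**Fixing an instance.** Suppose the parameters ensure $\|\nabla\bar H\|\le\delta/2$ for regular hidden vectors. Set $Q=N/(10\gamma)$. By Lemma 8 and Markov's inequality, fewer than $N$ stages are completed with probability at least $0.9$.

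By Lemmas 6 and 7, with probability at least $0.8$ the hidden vectors are regular and the stopped algorithm's output has $\|\nabla F\|\ge\delta/2$. Fix regular hidden vectors for which the conditional probability of this is at least $0.8$. The noise columns remain independent Gaussians, so the oracle is valid.

If the original algorithm has expected cost at most $Q/2$, it is stopped with probability at most $1/2$. Its output then satisfies

$$\mathbb E\|\nabla F(\hat w)\|^2\ge0.3\,(\delta/2)^2>(\delta/4)^2. \tag{a.2}$$

**Rescaling.** Let $\eta=4\epsilon/\delta$, and let $L_0$ be the smoothness bound in Lemma 6. Replace $F_i(w)$ by $\frac{L_0\eta^2}{L}F_i\big(\frac{L}{L_0\eta}w\big)$. This multiplies gradients by $\eta$ and makes each function $L$-smooth.

Take $\tilde\sigma=\sigma/\eta$, so that Assumption 3 holds and $m\asymp S$. Assumption 1 holds for an integer $N\asymp L\Delta/(L_0\epsilon^2)$. Since $L_0\lesssim\sqrt n$ in every case below, the hypothesis on $\epsilon$ ensures $N\ge1$.

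Put $\bar A=c'\min(\zeta/\eta,\sqrt n)$ for a small universal $c'>0$. By Lemma 6, both Assumption 4 and the condition on $\nabla\bar H$ hold whenever $A\le\bar A$ or the masks are zero. In these cases (a.2) gives

$$T^*(\epsilon)\gtrsim\frac{L\Delta}{\epsilon^2}\cdot\frac1{L_0\gamma}.$$

**Terms A and C.** Use Type I with $\Lambda=0$, so that the masks are zero. With $h=\max(m^2,m\sqrt\tau)$ we have $\gamma\lesssim1/h$. This gives $S^2+S\sqrt\tau$.

**Term B.** If $\bar A<1$, this term is covered by Term A. Otherwise use Type II with $A=\bar A$. Then $1/(L_0\gamma)\gtrsim\bar A\asymp\min(Z,\sqrt n)$.

**Term D.** If $m>\tau$, this term is $O(m)$ and is covered by Term A. Otherwise $\tau^{2/3}m^{1/3}\le\tau\le\sqrt{n\tau}$, so Term D is of order

$$\min\{\bar A\sqrt\tau,\ \tau^{2/3}m^{1/3}\}.$$

If $\bar A<3m$, this is covered by Term C. Otherwise use Type I with the largest $\Lambda$ such that $A_\Lambda\le\bar A$, and take $h=\min\{A_\Lambda\sqrt\tau,\ \tau^{2/3}m^{1/3}\}$. Then

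$$\frac{h}{\tau A_\Lambda^2}\le\frac1h,\qquad\frac{h^2}{m\tau^2}\le\frac1h,$$

so $\gamma\lesssim1/h$. Since $A_\Lambda>\bar A/3$, this gives Term D.

The largest of the four terms is at least $K/4$, which completes the proof of Theorem 1. ∎
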